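\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\TT}{\mathbb T}
\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{Opinion dynamics with independent leaders:\\ a sharp transition from convergence to universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
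\maketitle

\begin{abstract}
We consider a Hegselmann-Krause type model in which several leaders keep fixed opinions, while the followers interact with constant time delays on a directed network reached by the leaders. All followers use the same positive radial influence function $\psi$, of class $C^2$. We prove that, as the configuration of the leaders is dilated, there is a single critical spread, independent of the network and of the delays. Below it, all opinions converge on every network. Above it, the model is universal: on an attracting invariant set of a suitable network, any given number of followers reproduce any prescribed inward pointing vector field on a ball, up to rescaling and an arbitrarily small $C^1$ error. The critical value itself is left open. For two distinct leaders, the critical spread is infinite if and only if $r\psi(r)$ is nondecreasing. For three or more leaders not on a line, it is infinite if and only if $\psi$ is constant.
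\end{abstract}

\section{Introduction}
A basic question about a multiagent system is whether attraction between individuals is enough to bring the whole group to rest. For the Hegselmann-Krause (HK) model of opinion formation \cite{HK} with positive influence functions, the answer has proved to be very robust. Consensus is reached with transmission delays of any size \cite{Has,CP}, on directed networks and under communication failures \cite{CCP,PC}.

Cicolani, Ouahab and Pignotti \cite{COP} obtain exponential consensus when any two agents have a common influencer, and also for populations guided by one or two leaders; see \cite{ChCP} for mean-field limits of leader-follower models. In those results there is either a single leader, or the leaders listen to each other and end up agreeing.

Here we ask what happens when several leaders keep different opinions forever. It is well known that the followers approach the convex hull of the leaders' opinions, and that they converge in the linear model of Taylor (see \cite{Taylor,PT,PC}). For a nonlinear model, however, approaching the convex hull says nothing about the motion inside it. We will show that this motion obeys a dichotomy.

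Let $y_1,\dots,y_m\in\R^d$ be the constant opinions of the leaders and let $x_i(t)\in\R^d$, $i=1,\dots,N$, be the opinions of the followers. The model is
\begin{equation}\label{model}
\frac{d}{dt}x_i(t)=\frac1{N+m-1}\Big[\sum_{j\ne i}\chi_{ij}f\big(x_j(t-\tau_{ij})-x_i(t)\big)+\sum_{l=1}^m\chi^*_{il}f\big(y_l-x_i(t)\big)\Big],\quad t>0,
\end{equation}
where
$$f(z):=\psi(|z|)\,z,\qquad \psi\in C^2([0,+\infty)),\quad \psi>0 .$$
The delays $\tau_{ij}$ are constants in $[0,\tau]$, and the initial data are continuous on $[-\tau,0]$. A \emph{network} is a choice of $N$ and of weights $\chi_{ij},\chi^*_{il}\ge0$ satisfying the following reachability assumption:

\smallskip
\textbf{(R)} Every follower is reached from at least one leader along a directed path of links with positive weight.
\smallskip

\noindent The network is \emph{unweighted} if all weights are $0$ or $1$. We denote by $\Delta$ the convex hull of the leaders' opinions. After a translation, $0$ lies in its relative interior. Let $E$ be the linear span of $\Delta$ and let $k:=\dim E$.

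\begin{Definition}\label{defconv}
The leaders $y_1,\dots,y_m$ form a \emph{convergent} configuration if, for every network, all delays and all initial data, each $x_i(t)$ has a limit as $t\to+\infty$.
\end{Definition}

\begin{Definition}\label{defuniv}
The leaders form a \emph{universal} configuration if $k\ge1$ and the following holds. Let $n\ge1$, let $\BB$ be the closed unit ball of $E^n$, and let $X$ be a $C^1$ vector field on $E^n$ with $\langle X(\xi),\xi\rangle<0$ on $\partial\BB$. Let $\delta,\tau>0$. Then there exist an unweighted network and numbers $\eps,c>0$ such that, for every choice of delays in $[0,\tau]$, there are a compact set $\mathcal A\subset C([-\tau,0];\R^{dN})$ and a vector field $\tilde X$ with $\|\tilde X-X\|_{C^1(\BB)}<\delta$ satisfying:
\begin{itemize}
\item[(i)] $\mathcal A$ is positively invariant and asymptotically stable for \eqref{model};
\item[(ii)] the map $x\mapsto\eps^{-1}(x_1(0),\dots,x_n(0))$ is a homeomorphism of $\mathcal A$ onto $\BB$;
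\item[(iii)] for solutions starting in $\mathcal A$, the vector $\xi(t)=\eps^{-1}(x_1(t),\dots,x_n(t))$ solves $\dot\xi=c\tilde X(\xi)$.
\end{itemize}
\end{Definition}

Hyperbolic periodic orbits and horseshoes survive small $C^1$ perturbations. So a universal configuration produces limit cycles and chaos, and in particular it is not convergent.

Our main result, Theorem \ref{main}, states that for $k\ge1$ there is a number $\lambda_*\in(0,+\infty]$, depending only on $\psi$ and $\Delta$, such that
$$\lambda y_1,\dots,\lambda y_m\ \text{ is convergent for }0<\lambda<\lambda_*\ \text{ and universal for }\lambda>\lambda_*.$$
We also bound $\lambda_*$ from both sides and decide when it is finite. It follows that the opinions converge for all positions of the leaders, on all networks and with all delays,
\begin{itemize}
\item for every $\psi$, if there is one leader;
\item if and only if $r\psi(r)$ is nondecreasing, if there are two leaders;
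\item if and only if $\psi$ is constant, if there are three or more leaders and $d\ge2$.
\end{itemize}
The first case is the known consensus result. The last one says that, within the class \eqref{model}, Taylor's convergence theorem characterizes the linear model. Any nonlinearity, however weak, allows three distant motionless leaders to sustain chaos.

We make no claim at $\lambda=\lambda_*$. The networks that we construct are directed and depend on $X$, and we do not estimate their size or the scales $\eps$ and $c$.

The closest earlier results on non-convergence concern discrete-time models in which the interaction graph switches with the opinions. The Euclidean bounded confidence model converges in the presence of stubborn agents \cite{CW}. Convergence can fail with heterogeneous confidence bounds \cite{ET}, and periodic orbits exist with four stubborn agents when confidence is measured in a non-Euclidean $\ell_q$ norm and $d\ge3$ \cite{PZ}. Chaos and universal computation occur if the switching rule may be designed freely \cite{Chaz}. In \eqref{model} the graph is fixed, the norm is Euclidean, and $\psi$ is given in advance.

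Both halves of the theorem come from one object, a convex set of pairs (opinion, perturbation of the opinion) which is invariant under the interaction. If such a set exists, it controls the linearized dynamics on all networks at once. If it does not, some group of followers amplifies small signals, and from this amplifier we build every smooth map. Several ideas are borrowed. Obtaining an invariant convex set from a bounded semigroup goes back to Rota and Strang \cite{RS}, and its use in Section \ref{secconv} is a form of contraction analysis \cite{FS}. The role of convexity was suggested by Kendall's work on harmonic maps with small image \cite{Ken}. The realization of vector fields on attracting manifolds follows Smale \cite{Smale} and Vakulenko \cite{Vak}.

In Section \ref{secprel} we fix the notation and collect preliminary lemmas. Section \ref{secconv} proves convergence and Section \ref{secuniv} proves universality. Section \ref{seccrit} establishes the threshold and treats the cases of two and of three or more leaders. Section \ref{secex} gives two examples.

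\section{Preliminaries}\label{secprel}
Multiplying $\psi$ by a positive constant amounts to rescaling time, so we assume $\psi(0)=1$. We set $x_{N+l}(t):=y_l$ and write \eqref{model} as
\begin{equation}\label{short}
\dot x_i(t)=\sum_{j=1}^{N+m}w_{ij}f\big(x_j(t-\tau_{ij})-x_i(t)\big),\qquad i=1,\dots,N,
\end{equation}
with $w_{ij}\ge0$. Let $F(r):=r\psi(r)$ and let $P_z$ be the orthogonal projection onto $\R z$. With $r=|z|$,
\begin{equation}\label{A}
A(z):=Df(z)=\psi(r)I+r\psi'(r)P_z=\psi(r)(I-P_z)+F'(r)P_z,\qquad A(0)=I.
\end{equation}
The matrix $A(z)$ is symmetric, even and locally Lipschitz in $z$, and $f$ is of class $C^2$ away from the origin. The letter $C$ denotes positive constants which may change from line to line.

The first lemma is the containment property (cf.\ \cite{COP,PC}).

\begin{Lemma}\label{contain}
Solutions to \eqref{model} are global and stay in the convex hull of the leaders and of the initial data. If $Q\supset\Delta$ is closed and convex, then
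$$\max_i\dist(x_i(t),Q)\le Ce^{-\gamma t}\max_i\max_{s\in[-\tau,0]}\dist(x_i(s),Q),\qquad t\ge0,$$
where $C,\gamma>0$ are uniform for initial data in a bounded set.
\end{Lemma}
\begin{proof}
Let $e$ be a unit vector with $\sup_Q\langle\cdot,e\rangle<\infty$, and put $h_j:=\langle x_j,e\rangle-\sup_Q\langle\cdot,e\rangle$. Then $h_j\le0$ for the leaders, while for the followers $\dot h_i=\sum_ja_{ij}(t)(h_j(t-\tau_{ij})-h_i(t))$ with continuous $a_{ij}\ge0$. Suppose that $H\ge0$ bounds all $h_j$ from above on $[T-\tau,T]$. Gr\"onwall's lemma, applied to $\max_j\sup_{T-\tau\le s\le t}(h_j(s)-H)_+^2$, shows that this bound persists. Taking $Q$ equal to the hull in the statement and $H=0$, we get the first assertion.

Hence $\sum_ja_{ij}\le K$, and $a_{ij}\ge a>0$ whenever $w_{ij}>0$. For such a link, the nonnegative functions $g_j:=H-h_j$ satisfy $\dot g_i\ge ag_j(t-\tau_{ij})-Kg_i$. So, if $g_j\ge\beta H$ for $t\ge t_0\ge T$, then $g_i\ge\theta\beta H$ for $t\ge t_0+\tau+1$, where $\theta:=a(1-e^{-K})/K<1$. For the leaders we have $g_j\ge H$. By \textbf{(R)}, $h_i\le(1-\theta^N)H$ for all $i$ and all $t\ge T+N(\tau+1)$. We iterate this estimate and take the supremum over $e$.
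\end{proof}

If $k=0$, Lemma \ref{contain} gives consensus. From now on $k\ge1$. We regard $A(z)$, $z\in E$, as a map of $E$, and we take interiors in $E$ or in $E\times E$. For $\zeta=(p,u)$ and $\zeta'=(q,v)$ in $E\times E$, let
$$\FF(\zeta,\zeta'):=\big(f(q-p),\,A(q-p)(v-u)\big).$$
This is the interaction together with its linearization. A vector $\ell$ is a \emph{normal} to a convex set $\CC$ at $\zeta\in\CC$ if $\langle\ell,\zeta'-\zeta\rangle\le0$ for all $\zeta'\in\CC$.

\begin{Definition}\label{defbody}
An \emph{invariant body} is a compact convex set $\CC\subset E\times E$ such that
\begin{equation}\label{sub}
\langle\ell,\FF(\zeta,\zeta')\rangle\le0\quad\text{for all }\zeta,\zeta'\in\CC\text{ and all normals $\ell$ to $\CC$ at $\zeta$}.
\end{equation}
It \emph{encloses} a set $Q\subset E$ if $Q\times\{0\}\subset\inte\CC$.
\end{Definition}

\begin{Lemma}\label{invar}
Let $\CC$ be an invariant body and let $\zeta_1,\dots,\zeta_J$ be continuous on $[t_0-\tau,t_1]$, with values in $\CC$ for $t\le t_0$. Suppose that each $\zeta_i$ either stays in $\CC$ or solves, on $[t_0,t_1]$ and with $w_{ij}\ge0$,
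\begin{equation}\label{lift}
\dot\zeta_i(t)=\sum_jw_{ij}\FF\big(\zeta_i(t),\zeta_j(t-\tau_{ij})\big).
\end{equation}
Then all $\zeta_i$ stay in $\CC$.
\end{Lemma}
\begin{proof}
Let $\pi$ be the nearest point projection onto $\CC$, so that $\zeta-\pi\zeta$ is a normal at $\pi\zeta$. In \eqref{lift}, compare the arguments of $\FF$ with their projections. By \eqref{sub} and the local Lipschitz continuity of $\FF$,
$$\frac12\frac d{dt}\dist(\zeta_i,\CC)^2=\langle\zeta_i-\pi\zeta_i,\dot\zeta_i\rangle\le C\max_j\sup_{s\le t}\dist(\zeta_j(s),\CC)^2 .$$
Gr\"onwall's lemma concludes the proof.
\end{proof}

\begin{Remark}\label{inter}
By Lemma \ref{invar}, condition \eqref{sub} is equivalent to the positive invariance of $\CC$ under $\dot\zeta=\FF(\zeta,\zeta')$ for each fixed $\zeta'\in\CC$. Therefore intersections of invariant bodies are invariant bodies. So are their images under translations of $p$ and under the maps $(p,u)\mapsto(Op,Ou)$ with $O$ orthogonal.
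\end{Remark}

We need two more tools for Section \ref{secuniv}. Let $\Gamma$ be a compact $C^1$ submanifold without boundary, invariant under the flow $\varphi_t$ of a $C^1$ vector field $V$. We call $\Gamma$ \emph{normally attracting} if, for some $0\le\alpha<\beta$, the restriction of $D\varphi_t$ to the tangent bundle of $\Gamma$ has norm at most $Ce^{\alpha|t|}$ for all $t$, and the map induced on the normal (quotient) bundle has norm at most $Ce^{-\beta t}$ for $t\ge0$.

\begin{Theorem}[Fenichel \cite{Fen}; Hirsch, Pugh and Shub {\cite[Theorem 4.1]{HPS}}]\label{NH}
A normally attracting manifold $\Gamma$ attracts a neighborhood exponentially: there, $\dist(\varphi_tx,\Gamma)\le Ce^{-\gamma t}\dist(x,\Gamma)$ for $t\ge0$, with $\gamma>0$. Every vector field sufficiently $C^1$-close to $V$ near $\Gamma$ has a normally attracting invariant manifold, which tends to $\Gamma$ in the $C^1$ sense as the field tends to $V$.
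\end{Theorem}

The second tool is the reduction of small delays due to Ryabov and Driver (see \cite{Chic}). We include a proof of the version that we use.

\begin{Lemma}\label{small}
Let $U:(\R^L)^J\to\R^L$ be bounded, with bounded and Lipschitz derivative, and let $V(x):=U(x,\dots,x)$. If $\hat\tau>0$ is small enough, depending only on $U$, then for all $\theta_1,\dots,\theta_J\in[0,\hat\tau]$ there is a $C^1$ vector field $Y$, with flow $\varphi_s$, such that
\begin{equation}\label{Y}
Y(x)=U(\varphi_{-\theta_1}x,\dots,\varphi_{-\theta_J}x),\qquad\|Y-V\|_{C^1}\le C\hat\tau,
\end{equation}
where $C$ depends only on $U$. Moreover, every $C^1$ curve $p$ on $[s-\hat\tau,s]$ satisfies
\begin{equation}\label{defect}
\big|U(p(s-\theta_1),\dots,p(s-\theta_J))-Y(p(s))\big|\le\frac12\max_{[s-\hat\tau,s]}|\dot p-Y(p)|.
\end{equation}
\end{Lemma}
\begin{proof}
Let $\mathcal Y$ be the set of $C^1$ fields for which $\|Y\|_\infty$, $\|DY\|_\infty$ and $\operatorname{Lip}DY$ are at most $K$. It is complete in the uniform norm. For $Y,Y'\in\mathcal Y$ and $|s|\le\hat\tau\le1$, Gr\"onwall's lemma gives
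$$\|\varphi^Y_s-\mathrm{id}\|_{C^1}+\operatorname{Lip}D\varphi^Y_s\le C_K\hat\tau,\qquad\|\varphi^Y_s-\varphi_s^{Y'}\|_\infty\le C_K\hat\tau\|Y-Y'\|_\infty .$$
Hence, for the field $TY:=U(\varphi^Y_{-\theta_1},\dots,\varphi^Y_{-\theta_J})$, the three quantities defining $\mathcal Y$ are at most $C_U+C_K'\hat\tau$, where $C_U$ does not depend on $K$. For $K=C_U+1$ and small $\hat\tau$, the map $T$ is a contraction of $\mathcal Y$. Its fixed point satisfies \eqref{Y}. Finally, $|p(s-\theta_j)-\varphi_{-\theta_j}p(s)|\le C\hat\tau\max|\dot p-Y(p)|$, which gives \eqref{defect}.
\end{proof}

\section{Convergence under the invariant body assumption}\label{secconv}
Throughout this section, $\CC$ is an invariant body enclosing $\Delta$. For $p\in\Delta$ and $u\in E$, define
$$h(p,u):=\inf\{s>0:\ (p,u/s)\in\CC\}.$$
Since $(p,0)$ is an interior point, $h(p,u)<s$ holds exactly when $(p,u/s)\in\inte\CC$, and $h(p,u)\le s$ holds exactly when $(p,u/s)\in\CC$. So $h$ is continuous. Moreover, $c_1|u|\le h(p,u)\le c_2|u|$ with $c_1,c_2>0$.

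Let $x$ be a solution with values in $\Delta^N$. Its variational equation in $E^N$ is
\begin{equation}\label{var}
\dot u_i(t)=\sum_jw_{ij}A\big(x_j(t-\tau_{ij})-x_i(t)\big)\big(u_j(t-\tau_{ij})-u_i(t)\big),\qquad i=1,\dots,N,
\end{equation}
where $u_j\equiv0$ for the leaders. For a solution $u$ to \eqref{var}, set
$$H(t):=\max_i\max_{s\in[t-\tau,t]}h(x_i(s),u_i(s)).$$

\begin{Lemma}\label{lip}
The function $H$ is nonincreasing. Any two solutions $x,\tilde x$ with initial data in $\Delta^N$ satisfy
\begin{equation}\label{stab}
\max_i|x_i(t)-\tilde x_i(t)|\le\frac{c_2}{c_1}\max_i\max_{s\in[-\tau,0]}|x_i(s)-\tilde x_i(s)|,\qquad t\ge0.
\end{equation}
\end{Lemma}
\begin{proof}
For every $s>0$ the pairs $(x_i,u_i/s)$ solve \eqref{lift}, and the leaders' pairs $(y_l,0)$ lie in $\CC$. So the first claim follows from Lemma \ref{invar}. Next, join the two initial data by a segment and let $x^\theta$, $\theta\in[0,1]$, be the corresponding solutions. They stay in $\Delta^N$, they are $C^1$ in $\theta$, and $u^\theta:=\partial_\theta x^\theta$ solves \eqref{var} along $x^\theta$ (see \cite[Chapter 2]{Hale}). Thus
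\begin{equation}\label{integral}
x(t)-\tilde x(t)=\int_0^1u^\theta(t)\,d\theta,
\end{equation}
and \eqref{stab} follows from the first claim.
\end{proof}

To obtain decay we need a strict form of \eqref{sub}. Some care is required because $A(z)$ may be singular.

\begin{Lemma}\label{hopf}
Let $\zeta=(p,u)\in\partial\CC$ with $p\in\Delta$, let $\ell=(\ell_1,\ell_2)\ne0$ be a normal at $\zeta$, and let $\zeta'=(q,v)\in\inte\CC$. If $\langle\ell,\FF(\zeta,\zeta')\rangle=0$, then $k=1$ and $\ell_1=0$.
\end{Lemma}
\begin{proof}
Since $(p,0)$ is an interior point, $\langle\ell_2,u\rangle>0$, and so $\ell_2\ne0$. By \eqref{sub}, the function
$$g(z,b):=\langle\ell_1,f(z)\rangle+\langle A(z)\ell_2,b\rangle$$
is nonpositive near $(z_0,b_0):=(q-p,v-u)$, and it vanishes at that point. As $g$ is affine in $b$, we get $A(z_0)\ell_2=0$, and then $\langle\ell_1,f(z_0)\rangle=0$. By \eqref{A}, this forces $z_0=re$ with $r>0$, $|e|=1$, $F'(r)=0$ and $\ell_2\in\R e$. If $k=1$, it follows that $\ell_1=0$.

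Suppose that $k\ge2$. Take a unit vector $e'\perp e$ in $E$ and put $z_\theta:=r(\cos\theta\,e+\sin\theta\,e')$. For every $b$ near $b_0$ we have $g(z_0,b)=0$, so $\theta\mapsto g(z_\theta,b)$ has a local maximum at $0$. Its derivative there is affine in $b$ and vanishes on an open set of $b$. Hence $\frac d{d\theta}A(z_\theta)e=0$ at $\theta=0$. But $A(z_\theta)e=\psi(r)(e-\cos\theta\,z_\theta/r)$, whose derivative at $0$ is $-\psi(r)e'\ne0$. This is a contradiction.
\end{proof}

\begin{Lemma}\label{decay}
Let $x$ be a solution with initial data in $\Delta^N$. Then $\dot x(t)\to0$. If $k\ge2$, every solution to \eqref{var} tends to zero.
\end{Lemma}
\begin{proof}
Note that $\dot x$ solves \eqref{var} for $t\ge\tau$. Let $u=\dot x$ if $k=1$, and let $u$ be any solution to \eqref{var} if $k\ge2$. Suppose that $H(t)$ decreases to $H_\infty>0$. The functions $x,u$ and their derivatives are bounded. So a sequence of time translates of $(x,u)$ converges locally uniformly to a pair $(\bar x,\bar u)$, which solves \eqref{short} and \eqref{var} on $\R$ and has $H\equiv H_\infty$. Put $\zeta_j:=(\bar x_j,\bar u_j/H_\infty)$. These curves lie in $\CC$, and the set $S$ of agents whose curve meets $\partial\CC$ is nonempty and contains no leader. By \textbf{(R)}, there are $i\in S$ and $j\notin S$ with $w_{ij}>0$.

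Regard \eqref{lift} as an ordinary differential equation for $\zeta_i$, the other curves being given. Its forward evolution maps are open, and they send $\CC$ into $\CC$ by Lemma \ref{invar}. Hence they preserve $\inte\CC$. Consequently $\zeta_i(t)\in\partial\CC$ on a half-line $t\le t_0$.

Fix $t\le t_0$ and a nonzero normal $\ell$ at $\zeta_i(t)$. The function $\langle\ell,\zeta_i(\cdot)\rangle$ has a maximum at $t$, so $\langle\ell,\dot\zeta_i(t)\rangle=0$. By \eqref{sub}, every term of \eqref{lift} gives a nonpositive contribution to this product. Therefore
$$\big\langle\ell,\FF(\zeta_i(t),\zeta_j(t-\tau_{ij}))\big\rangle=0 .$$
Since $j\notin S$, Lemma \ref{hopf} gives $k=1$ and $\ell_1=0$. Thus $\bar u_i(t)/H_\infty$ is the largest or the smallest value of the second coordinate on $\CC$, and both values are nonzero. By continuity, $\bar u_i=\frac d{dt}\bar x_i$ is a nonzero constant on $(-\infty,t_0]$. This is impossible because $\bar x_i$ is bounded.
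\end{proof}

\begin{Theorem}\label{conv}
If an invariant body encloses $\Delta$, then the leaders form a convergent configuration. If moreover $k\ge2$, then on each network the limit is independent of the initial data and of the delays.
\end{Theorem}
\begin{proof}
Assume first that the initial data lie in $\Delta^N$, and let $x(t_\nu)\to x^*$ with $t_\nu\to\infty$. By Lemma \ref{decay}, $x^*$ is an equilibrium and $x(t_\nu+\cdot)\to x^*$ uniformly on $[-\tau,0]$. Then \eqref{stab} gives $x(t)\to x^*$. If $k\ge2$, dominated convergence in \eqref{integral} shows that all these solutions have the same limit. It is the only equilibrium in $\Delta^N$, so it does not depend on the delays.

Now take arbitrary initial data. For $\nu\in\mathbb N$, let $x^\nu$ be the solution on $[\nu-\tau,\infty)$ which coincides on $[\nu-\tau,\nu]$ with the projection of $x$ onto $\Delta^N$. By Lemma \ref{contain} and Gr\"onwall's lemma, $|x-x^\nu|\le Ce^{-\gamma\nu}$ on $[\nu-\tau,\nu+1]$. By \eqref{stab}, $|x^{\nu+1}-x^\nu|\le Ce^{-\gamma\nu}$ on $[\nu+1-\tau,\infty)$. Summing, we get $|x-x^\nu|\le Ce^{-\gamma\nu}$ on $[\nu,\infty)$. Each $x^\nu$ has a limit, and therefore so does $x$. For $k\ge2$ this limit is again the unique equilibrium.
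\end{proof}

\section{Universality in the absence of invariant bodies}\label{secuniv}
Let $\Omega:=\inte\Delta$ and let $d_\Delta$ be the diameter of $\Delta$. In this section we assume:

\smallskip
\textbf{(U)} No invariant body encloses $\Omega$.
\smallskip

\noindent If $A(z)$ were a nonnegative multiple of the identity for all $|z|\le d_\Delta$, then $\Delta\times\{|u|\le1\}$ would be an invariant body enclosing $\Omega$. So \textbf{(U)} implies that
\begin{equation}\label{nonconst}
\psi\text{ is not constant on }[0,d_\Delta),\qquad\text{and, if }k=1,\ \ F'(r)<0\text{ for some }r<d_\Delta .
\end{equation}
Note also that $|z|$ takes all values in $[0,d_\Delta)$ on the open convex set $\Omega-\Omega$.

\subsection{Circuits of followers}
A \emph{circuit} with inputs $\xi=(\xi_1,\dots,\xi_n)\in E^n$ is a finite group of agents $\eta=(\eta_1,\dots,\eta_L)\in E^L$ obeying the undelayed equations
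$$\dot\eta_i=b_i(\xi,\eta):=\sum_jw_{ij}f(s_j-\eta_i),$$
where $s_j$ runs over the inputs, the other agents and the leaders, and the $w_{ij}$ are nonnegative real numbers.

\begin{Definition}
A map $\Phi$ from an open set $\mathcal O\subset E^n$ to $E$ is \emph{realizable} if it is one of the components of a $C^1$ map $W:\mathcal O\to E^L$ such that, for some circuit and all $\xi\in\mathcal O$, we have $b(\xi,W(\xi))=0$ and all eigenvalues of $\partial_\eta b(\xi,W(\xi))$ have negative real part.
\end{Definition}

Since $DW=-(\partial_\eta b)^{-1}\partial_\xi b$, realizable maps have locally Lipschitz derivatives. A composition $\Phi(\Phi_1,\dots,\Phi_n)$ of realizable maps is realizable wherever it is defined, because connecting the circuits in series gives a block triangular Jacobian. An agent with a single influencer realizes the maps $\xi\mapsto\xi_j$ and $\xi\mapsto y_l$.

\begin{Lemma}\label{gates}
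The following maps are realizable:
\begin{itemize}
\item[(a)] $(1-t)\xi_1+t\xi_2$, on bounded sets, for rational $t\in[0,1]$;
\item[(b)] every constant $c\in\Omega$;
\item[(c)] $x\mapsto q+tx$, for $q\in\Omega$ and small rational $t>0$, and $x\mapsto t_0(x-p)$, for $p\in\Delta$ and some $t_0>0$ independent of $p$, both on bounded sets;
\item[(d)] for small $\sigma>0$, a map $\xi_1+\phi_\sigma(\xi_2-\xi_1)$ defined for $|\xi_2-\xi_1|<d_\Delta+1$, where $\phi_\sigma(z)$ lies on the segment $[0,z]$, is of class $C^2$ for $z\ne0$, and satisfies
\begin{equation}\label{probe}
\phi_\sigma(z)=\sigma f(z)+o(\sigma),\qquad D\phi_\sigma(z)=\sigma A(z)+o(\sigma)\qquad\text{as }\sigma\to0 .
\end{equation}
\end{itemize}
\end{Lemma}
\begin{proof}
(a) Put $\eta_0=\xi_1$ and $\eta_L=\xi_2$, and consider the chain $\dot\eta_i=f(\eta_{i-1}-\eta_i)+f(\eta_{i+1}-\eta_i)$, $0<i<L$. Since $f$ is odd, $\eta_i=\xi_1+\frac iL(\xi_2-\xi_1)$ is an equilibrium. The Jacobian there is $-T\otimes A((\xi_2-\xi_1)/L)$, where $T$ is the positive definite tridiagonal matrix with entries $-1,2,-1$. It is negative definite for large $L$, and we choose $L$ with $tL\in\mathbb Z$.

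(b) By (a), the rational convex combinations of the $y_l$ are realizable, and they are dense in $\Delta$. Write $c$ as a convex combination $\sum\theta_jc_j$ of such points, so close to $c$ that each $A(c_j-c)$ is positive definite. An agent listening to the $c_j$ with weights $\theta_j/\psi(|c_j-c|)$ realizes $c$.

(c) Apply (a) and (b) with the constants $q/(1-t)$ and $-t_0p/(1-t_0)$. They lie in $\Omega$ for small rational $t$ and $t_0$.

(d) Take one agent with $\dot\eta=f(\xi_1-\eta)+\sigma f(\xi_2-\eta)$. With $z=\xi_2-\xi_1$ and $\eta=\xi_1+\phi$, the equilibrium equation is $f(\phi)=\sigma f(z-\phi)$. By the implicit function theorem it has a unique small solution $\phi_\sigma(z)=O(\sigma)$, uniformly for $|z|\le d_\Delta+1$. The Jacobian is close to $-I$, and
$$D\phi_\sigma=\sigma\big(A(\phi_\sigma)+\sigma A(z-\phi_\sigma)\big)^{-1}A(z-\phi_\sigma).$$
This gives \eqref{probe}. For $r=|z|>0$, the scalar equation $F(\rho)=\sigma F(r-\rho)$ has a root $\rho=O(\sigma)$ in $(0,r)$. By uniqueness, $\phi_\sigma(z)=\rho z/r$. Since $f$ is $C^2$ near the nonzero points $\phi_\sigma(z)$ and $z-\phi_\sigma(z)$, the map $\phi_\sigma$ is $C^2$ near $z$.
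\end{proof}

Let $\mathcal L(E)$ be the space of linear maps of $E$, and define the set of \emph{gains}
$$\MM:=\{D\Phi(0):\ \Phi\text{ is realizable near }0\in E\text{ and }\Phi(0)=0\}\subset\mathcal L(E).$$
It contains $0$ and $I$ and is closed under products. It is also convex. Indeed, an agent listening to $\Phi_1$ and $\Phi_2$ with weights $t$ and $1-t$ realizes, near $0$, a map with derivative $tD\Phi_1(0)+(1-t)D\Phi_2(0)$.

The next lemma links the two halves of the paper.

\begin{Lemma}\label{unb}
Assume \textbf{(U)}. Then $\MM$ is unbounded.
\end{Lemma}
\begin{proof}
Suppose that $\MM$ is bounded. Fix an orthonormal basis $e_1,\dots,e_k$ of $E$ and put $\mathbf e:=(e_1,\dots,e_k,-e_1,\dots,-e_k)\in E^{2k}$. Let $\CC$ be the closure of the set
$$\big\{(\Phi(0),D\Phi(0)\mathbf e):\ \Phi\text{ is realizable near }0\in E^{2k}\text{ and }\Phi(0)\in\Delta\big\}.$$
Freezing all inputs but the $j$-th at $0$ and using Lemma \ref{gates}(c), we see that $t_0\partial_j\Phi(0)\in\MM$. So $\CC$ is compact. It is convex by Lemma \ref{gates}(a). It contains $\Omega\times\{0\}$ and the points $(0,\pm e_j)$, and hence $\Omega\times\{0\}\subset\inte\CC$.

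By Lemma \ref{gates}(d), the chain rule and continuity, for $\zeta=(p,u)$ and $\zeta'=(q,v)$ in $\CC$ the point
$$\big(p+\phi_\sigma(q-p),\ u+D\phi_\sigma(q-p)(v-u)\big)=\zeta+\sigma\FF(\zeta,\zeta')+o(\sigma)$$
lies in $\CC$. Letting $\sigma\to0$ gives \eqref{sub}. So $\CC$ is an invariant body enclosing $\Omega$, against \textbf{(U)}.
\end{proof}

\begin{Lemma}\label{all}
Assume \textbf{(U)}. Then $\MM=\mathcal L(E)$.
\end{Lemma}
\begin{proof}
Let $\KK:=\bigcup_{s>0}s\MM$. Both $\KK$ and its closure $\overline\KK$ are convex cones closed under products. We first show that $\overline\KK=\mathcal L(E)$.

Let $p,q\in\Omega$ and $z=q-p$. Consider the map of Lemma \ref{gates}(d) near $(p,q)$. We freeze one of its two inputs, and move the other input and the output to the origin by Lemma \ref{gates}(c). This shows that $D\phi_\sigma(z)$ and $I-D\phi_\sigma(z)$ belong to $\KK$. By \eqref{probe}, $A(z)\in\overline\KK$. If $k=1$, then $A(z)<0$ for some $z$ by \eqref{nonconst}, and the claim follows.

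Let $k\ge2$. For $s>0$, the power series gives $e^{sA(z)}\in\overline\KK$, and also
$$e^{-sA(z)}=\lim_{\sigma\to0}\big(I-D\phi_\sigma(z)\big)^{\lfloor s/\sigma\rfloor}\in\overline\KK .$$
By the product and commutator formulas for the exponential, the set
$$\mathfrak g:=\{S\in\mathcal L(E):\ e^{sS}\in\overline\KK\text{ for all }s\in\R\}$$
is a Lie algebra. It contains $I$ and $A(z)$ for all $z\in\Omega-\Omega$. By \eqref{A} and \eqref{nonconst}, it contains $z\otimes z$ for all $z$ in a nonempty open set. These matrices span the symmetric matrices, whose commutators span the skew-symmetric ones. So $\mathfrak g=\mathcal L(E)$. By polar decomposition, $\overline\KK$ contains all matrices with positive determinant. It therefore contains all matrices of rank one, and their sums. The claim is proved.

A dense convex subset of a finite-dimensional space is the whole space, so $\KK=\mathcal L(E)$. Since $\MM$ is convex and contains $0$, there is $c>0$ such that $\pm c\,e_a\otimes e_b\in\MM$ for all $a,b$. If $G\in\MM$ has entries $G_{ij}$, then
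$$(\pm c\,e_a\otimes e_i)\,G\,(c\,e_j\otimes e_b)=\pm c^2G_{ij}\,e_a\otimes e_b\in\MM .$$
By Lemma \ref{unb}, $|G_{ij}|$ can be arbitrarily large. Convexity gives $\MM=\mathcal L(E)$.
\end{proof}

\subsection{Approximation of arbitrary maps}
We now pass from linear to nonlinear maps. We denote by $B_R$ the open ball of radius $R$ centered at the origin.

\begin{Lemma}\label{quad}
Assume \textbf{(U)}. There are a map $\Theta$, realizable near $0\in E$, a constant $c>0$ and nonzero points $z_\nu\to0$ such that $\Theta(0)=0$, $D\Theta(0)=0$ and $|\Theta(z_\nu)|\ge c|z_\nu|^2$.
\end{Lemma}
\begin{proof}
By \eqref{nonconst}, $A$ is not constant on $\Omega-\Omega$. By \eqref{probe}, neither is $D\phi_\sigma$ for small $\sigma$. So $D^2\phi_\sigma(z)\ne0$ at some nonzero $z\in\Omega-\Omega$. By Lemma \ref{gates}, the map $\Phi(x):=t_0(\phi_\sigma(z+tx)-\phi_\sigma(z))$ is realizable near $0$ for small rational $t>0$. It is of class $C^2$, and $D^2\Phi(0)\ne0$. By Lemma \ref{all}, there is a realizable $\Psi$ with $\Psi(0)=0$ and $D\Psi(0)=-\frac12D\Phi(0)$. The two realizable maps
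$$\tfrac12\big(\tfrac12\Phi(x)+\Psi(x)\big),\qquad\tfrac12\big(\Phi(\tfrac12x)+\Psi(x)\big)$$
vanish at $0$ together with their derivatives. Their difference is $\frac1{16}D^2\Phi(0)(x,x)+o(|x|^2)$. So at least one of them is not $o(|x|^2)$, and we take it as $\Theta$.
\end{proof}

\begin{Proposition}\label{approx}
Assume \textbf{(U)}. There is a sequence of positive numbers $\eps_\nu\to0$ with the following property. For every $n$, every $g\in C^1(E^n;E)$ and every $R>0$, there are maps $\Phi_\nu$, realizable on $B_{R\eps_\nu}$ for large $\nu$, such that
$$\eps_\nu^{-1}\Phi_\nu(\eps_\nu\,\cdot)\to g\quad\text{in }C^1(B_R).$$
\end{Proposition}
\begin{proof}
Take $\Theta$ and $z_\nu$ from Lemma \ref{quad}. Put $\eps_\nu:=|z_\nu|$, and choose integers $j_\nu$ with $1\le2^{j_\nu}\eps_\nu<2$. The maps
$$q_\nu(\xi):=2^{j_\nu}\eps_\nu^{-1}\Theta(\eps_\nu\xi)$$
vanish at $0$ together with their derivatives, and these derivatives are uniformly Lipschitz. Passing to a subsequence, $q_\nu\to q$ in $C^1_{\rm loc}(E)$. We have $q(0)=0$, $Dq(0)=0$, and $|q|\ge c$ somewhere on the unit sphere. So $q$ is not affine.

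Let $\GG$ be the class of $C^1$ maps $g:E^n\to E$, $n\ge1$, having the stated property for this sequence. It is closed under composition and under $C^1_{\rm loc}$ limits. It contains the constants and the midpoint map by Lemma \ref{gates}, the maps $\xi\mapsto\xi_j$, and all of $\mathcal L(E)$ by Lemma \ref{all}. Hence it contains all affine maps and is closed under linear combinations.

We claim that $q\in\GG$. By Lemma \ref{all}, there is a realizable $\Lambda$ with $\Lambda(0)=0$ and $|\frac12D\Lambda(x)-I|\le K|x|$ for $|x|<r_0$. We may assume that $2Kr_0\le\ln2$. We show by induction on $j$ that, for $2^j|x|<r_0$, the $j$-th iterate $\Lambda^j(x)$ is defined and
\begin{equation}\label{iter}
|2^{-j}D\Lambda^j(x)-I|\le e^{2K2^j|x|}-1,\qquad|\Lambda^j(x)|\le2^{j+1}|x| .
\end{equation}
If the second bound holds for all $i<j$, then $|\Lambda^i(x)|<r_0$ for these $i$. So $2^{-j}D\Lambda^j(x)$ is a product of matrices $I+S_i$, $0\le i<j$, with $|S_i|\le K2^{i+1}|x|$. This gives the first bound. Its right-hand side is at most $1$, so the second bound follows by integration along $[0,x]$.

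By \eqref{iter}, the maps $a_\nu(\xi):=\eps_\nu^{-1}\Lambda^{j_\nu}(2^{-j_\nu}\eps_\nu\xi)$ tend to the identity in $C^1_{\rm loc}$. Therefore
$$\eps_\nu^{-1}(\Lambda^{j_\nu}\circ\Theta)(\eps_\nu\,\cdot)=a_\nu\circ q_\nu\to q\quad\text{in }C^1_{\rm loc},$$
which proves the claim.

We finish with an argument known from neural networks \cite{LLPS,KL}. Mollifications of $q$ are $C^1_{\rm loc}$ limits of linear combinations of its translates, so they lie in $\GG$. One of them, $\tilde q$, is not affine. Choose $a,e\in E$ with $D^2\tilde q(a)(e,e)\ne0$, and put $\alpha(\xi):=\langle\xi,e_1\rangle$. As $s\to0$,
$$s^{-2}\big[\tilde q(a+s\alpha(\xi)e)-\tilde q(a)-s\alpha(\xi)D\tilde q(a)e\big]\to\tfrac12\alpha(\xi)^2D^2\tilde q(a)(e,e)\quad\text{in }C^1_{\rm loc}.$$
So $\xi\mapsto\alpha(\xi)^2e_1$ belongs to $\GG$. Consequently, the scalar functions $g$ on $E^n$ with $ge_1\in\GG$ form a linear space which contains the affine functions and is closed under squaring. It therefore contains all polynomials. These are dense in $C^1_{\rm loc}$, and the result follows component by component.
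\end{proof}

\subsection{From circuits to networks}
\begin{Theorem}\label{univ}
Assume \textbf{(U)}. Then the leaders form a universal configuration.
\end{Theorem}
\begin{proof}
Fix $n,X,\delta,\tau$ as in Definition \ref{defuniv}. Decreasing $\delta$, we may assume that every field within $\delta$ of $X$ points strictly inward on $\partial\BB$.

To apply Theorem \ref{NH} we compactify the variable $\xi$. Identify $E^n$ with $\R^{kn}$, let $\TT:=\R^{kn}/(10\mathbb Z)^{kn}$, and fix a smooth map $\varpi:\TT\to B_4$ equal to the identity on $B_2$. For a vector field $V(\xi,\eta)$, with $\xi\in E^n$ and $\eta$ in a Euclidean space, put $V^\varpi(\xi,\eta):=V(\varpi(\xi),\eta)$ for $\xi\in\TT$. We say that $V$ \emph{carries $X$ at speed $c$} if $V^\varpi$ has a normally attracting invariant $C^1$ graph over $\TT$, on which $\dot\xi=c\tilde X(\xi)$ with $\|\tilde X-X\|_{C^1(\BB)}<\delta$. By Theorem \ref{NH}, this property is preserved under small $C^1_{\rm loc}$ perturbations of $V$.

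\medskip
\textbf{Step 1: a weighted network.} By Proposition \ref{approx}, for arbitrarily small $\eps$ there are maps $\Phi_1,\dots,\Phi_n$, realizable on $B_{5\eps}$, with $\eps^{-1}\Phi_i(\eps\xi)$ as close as we wish to $\xi_i+X_i(\xi)$ in $C^1(B_5)$. Since $Df(0)=I$, we can fix them so that the field with components
$$X^0_i(\xi):=\eps^{-1}f\big(\Phi_i(\eps\xi)-\eps\xi_i\big)$$
satisfies $\|X^0-X\|_{C^1(\BB)}<\delta$. Collect the $n$ circuits into one, with equilibrium map $W$, and let $\eta_{o(i)}$ be the agent realizing $\Phi_i$. We turn the inputs into followers $x_i=\eps\xi_i$, where $x_i$ listens to $\eta_{o(i)}$ with weight $\mu$:
$$\dot\xi_i=\mu\eps^{-1}f(\eta_{o(i)}-\eps\xi_i),\qquad\dot\eta=b(\eps\xi,\eta).$$
For $\mu=0$, the graph $\eta=W(\eps\varpi(\xi))$ consists of equilibria of the compactified field. It is normally attracting, by the eigenvalue condition on $\partial_\eta b$ and compactness. For small $\mu>0$, Theorem \ref{NH} gives a $C^1$-close invariant graph. On it, $\mu^{-1}\dot\xi$ tends to $X^0$ in $C^1(\BB)$ as $\mu\to0$. So, for some fixed $\mu>0$, this system carries $X$ at speed $\mu$.

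We now perturb the weights, including the zero ones, so that every follower listens to every other agent with a positive rational weight $w_{ij}=n_{ij}/M_0$, where $n_{ij},M_0\in\mathbb N$. The resulting field $V$ still carries $X$ at speed $\mu$. Let $\alpha<\beta$ be the rates of its normally attracting graph $\Gamma$.

\medskip
\textbf{Step 2: removing the weights.} Let $M\ge\max n_{ij}$. To each leader we attach $M$ new followers, called \emph{disciples}, who listen only to that leader. Until Step 4 the disciples sit at their leader's opinion, and we regard them as its copies. Each old follower $i$ is replaced by $M$ copies $x_{i,1},\dots,x_{i,M}$. Every copy of $i$ listens, with weight one, to the first $n_{ij}$ copies of each agent $j\ne i$ and to all other copies of $i$. This is an unweighted network satisfying \textbf{(R)}.

Let $\hat V$ be its vector field, without delays and without the factor $1/(N+m-1)$. As coordinates we use $(\xi,\eta)$ for the first copies, and the differences $\omega_{i,a}:=x_{i,a}-x_{i,1}$, $a\ge2$. The subspace $\omega=0$ is invariant, and on it $\hat V=M_0V$. All copies of $i$ are attracted by the same points, including themselves since $f(0)=0$. Hence, at $\omega=0$, the linearized equation for the differences is
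\begin{equation}\label{copies}
\dot\omega_{i,a}=-\Big(MI+\sum_{j\ne i}n_{ij}A(x_j-x_i)\Big)\omega_{i,a}.
\end{equation}
The same holds for $\hat V^\varpi$, and the sum is bounded on $\Gamma$ independently of $M$. The flow on the normal bundle of $\Gamma\times\{0\}$ is block triangular. Its diagonal blocks are the old normal flow at time $M_0t$ and the flow of \eqref{copies}. For $M$ large, the latter decays faster than $e^{-(M_0\beta+1)t}$. By variation of constants, $\Gamma\times\{0\}$ is then normally attracting, with rates $M_0\alpha<M_0\beta$. So $\hat V$ carries $X$ at speed $M_0\mu$. We fix such an $M$.

\medskip
\textbf{Step 3: the delays.} We add further disciples, to whom nobody listens. This leaves $\hat V$ unchanged and makes $\varkappa:=1/(N+m-1)$ as small as we wish. In the time $s=\varkappa t$, the followers other than the disciples solve, when their opinions lie in $E$, an equation
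\begin{equation}\label{DDE}
\dot x(s)=U\big(x(s-\theta_1),\dots,x(s-\theta_J)\big),\qquad0\le\theta_j\le\hat\tau:=\varkappa\tau .
\end{equation}
Here $U$ does not depend on $\varkappa$ or on the delays, and $U(x,\dots,x)=\hat V(x)$. By Lemma \ref{contain}, all solutions considered below stay in a fixed bounded set. So we may cut $f$ off outside a large ball and apply Lemma \ref{small}. We fix $\varkappa$ so small that, for all delays, the field $Y$ of that lemma carries $X$ at speed $M_0\mu$.

Let $\Sigma$ be the part over $\BB$ of the invariant graph of $Y^\varpi$. Near $\Sigma$ we have $Y^\varpi=Y$. Since $\tilde X$ points inward, $\Sigma$ is positively invariant under the flow $\varphi_s$ of $Y$. By \eqref{Y}, the orbits of $Y$ solve \eqref{DDE}. Let $\mathcal A$ consist of the histories $t\mapsto\varphi_{\varkappa t}x$, $t\in[-\tau,0]$, $x\in\Sigma$, with the disciples at their leaders' opinions. Then $\mathcal A$ is compact and positively invariant. Properties (ii) and (iii) hold for the followers $x_{1,1},\dots,x_{n,1}$, with $c=\varkappa M_0\mu$.

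\medskip
\textbf{Step 4: stability.} The invariant graph attracts exponentially, and for $T>0$ the set $\varphi_T\Sigma$ lies over the interior of $\BB$. Hence there are $T,r>0$ such that
\begin{equation}\label{half}
\dist(\varphi_Tx,\Sigma)\le\tfrac12\dist(x,\Sigma)\qquad\text{whenever }\dist(x,\Sigma)\le r .
\end{equation}
Take a solution to \eqref{model} whose initial data are at a small distance $\rho$ from $\mathcal A$. The distances of all opinions from $E$, and of the disciples from their leaders, are at most $C\rho e^{-\gamma s}$. This follows from Lemma \ref{contain}, applied with $Q=E$ and then to each disciple separately. Let $p(s)$ collect the orthogonal projections onto $E$ of the remaining opinions. It solves \eqref{DDE} up to an error $C\rho e^{-\gamma s}$.

Put $g:=\dot p-Y(p)$. Since $g$ vanishes for solutions in $\mathcal A$, Gr\"onwall's lemma gives $|g|\le C\rho$ on $[0,\hat\tau]$. For $s\ge\hat\tau$, \eqref{defect} gives
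$$|g(s)|\le\tfrac12\max_{[s-\hat\tau,s]}|g|+C\rho e^{-\gamma s}.$$
Therefore $\sup|g|\le C\rho$ and $g(s)\to0$. By \eqref{half} and Gr\"onwall's lemma,
$$\dist(p(s+T),\Sigma)\le\tfrac12\dist(p(s),\Sigma)+C\max_{[s,s+T]}|g|$$
whenever $\dist(p(s),\Sigma)\le r$. For small $\rho$ it follows that $\dist(p(s),\Sigma)$ stays below $C\rho$ and tends to zero. Finally, on $[s-\hat\tau,s]$ the curve $p$ differs by at most $C\max_{[s-\hat\tau,s]}|g|$ from the orbit of $Y$ through $p(s)$. So the distance of the whole history from $\mathcal A$ stays below $C\rho$ and tends to zero. This proves (i).
\end{proof}

\begin{Remark}
Common influencers do not prevent universality. One may skip Step 2 and, in Step 3, multiply all weights by a small constant instead of adding disciples. The conclusions (i)--(iii) then hold on a weighted network in which all $\chi_{ij}$ and $\chi^*_{il}$ are positive. There, every leader is a common influencer of every pair of followers.
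\end{Remark}

\section{The critical spread}\label{seccrit}
Let us define
\begin{equation}\label{crit}
\lambda_*:=\sup\{\lambda>0:\ \text{some invariant body encloses }\lambda\Delta\}.
\end{equation}
Denote by $R_{\rm in}$ the radius of a largest ball of $E$ contained in $\Delta$, and by $R_{\rm out}$ the radius of the smallest ball containing $\Delta$. Moreover, let
$$\kappa(r):=\frac{F'(r)}{\psi(r)}=1+\frac{r\psi'(r)}{\psi(r)} .$$

\begin{Lemma}\label{lower}
If $R>0$ and $R|\psi'|\le\psi$ on $[0,2R]$, then $\lambda_*R_{\rm out}\ge R$.
\end{Lemma}
\begin{proof}
By Remark \ref{inter}, it suffices to show that $\{|p|^2+|u|^2\le R^2\}$ is an invariant body. Let $\zeta=(p,u)$ be a boundary point, so that the normals are the nonnegative multiples of $\zeta$. Let $\zeta'=\zeta+(z,b)$ lie in the ball, and put $r=|z|\le2R$. Then $\langle\zeta,(z,b)\rangle\le-\frac12(r^2+|b|^2)\le-r|b|$. By \eqref{A},
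$$\langle\zeta,\FF(\zeta,\zeta')\rangle=\psi(r)\langle\zeta,(z,b)\rangle+r\psi'(r)\langle u,P_zb\rangle\le r|b|\big(R|\psi'(r)|-\psi(r)\big)\le0 ,$$
which is \eqref{sub}.
\end{proof}

\begin{Lemma}\label{upper}
Let $r>0$. If $\kappa(r)<0$, then $\lambda_*R_{\rm in}\le r$. If $k\ge2$, $\kappa(r)>0$ and $\kappa(r)\ne1$, then
\begin{equation}\label{upperest}
\lambda_*R_{\rm in}\le r\,\frac{1+\kappa(r)}{\big(1-\sqrt{\kappa(r)}\big)^2}.
\end{equation}
\end{Lemma}
\begin{proof}
Suppose that an invariant body encloses a closed ball of radius $R>r$. By Remark \ref{inter}, we may center the ball at $0$ and intersect all orthogonal images of the body. We obtain an invariant body $\CC$ which encloses the same ball, and whose fiber over $p=0$ is a ball $\{|u|\le\rho\}$ with $\rho>0$.

Let $|u|=1$ and let $(\ell_1,\ell_2)\ne0$ be a normal at $(0,\rho u)$. The origin is an interior point, so $\ell_2\ne0$. Since $\ell_2$ is normal to the fiber, we may take $\ell_2=u$. Let $z=re$ with $|e|=1$, and put $\theta:=1-r/R$. By convexity, $(\pm z,\theta\rho v)\in\CC$ for $|v|\le1$. We write \eqref{sub} for these two points and add. Since $f$ is odd and $A$ is even, we get $\langle u,A(z)(\theta v-u)\rangle\le0$. Maximizing over $v$ and using homogeneity,
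$$\theta\,|u|\,|A(z)u|\le\langle u,A(z)u\rangle\qquad\text{for all }u\in E.$$
The choice $u=e$ gives $\kappa(r)\ge0$, which proves the first claim. If $k\ge2$ and $\kappa=\kappa(r)>0$, choose $u=e+\sqrt\kappa\,e'$ with a unit vector $e'\perp e$. This gives $\theta(1+\kappa)\le2\sqrt\kappa$, that is, $R(1-\sqrt\kappa)^2\le r(1+\kappa)$. The last inequality also holds when $R\le r$, and \eqref{upperest} follows.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $\psi\in C^2([0,+\infty))$ be positive, and let $y_1,\dots,y_m\in\R^d$ be not all equal. Then the number $\lambda_*$ in \eqref{crit} lies in $(0,+\infty]$, and the configuration $\lambda y_1,\dots,\lambda y_m$ is
\begin{itemize}
\item[(a)] convergent, if $0<\lambda<\lambda_*$;
\item[(b)] universal, if $\lambda>\lambda_*$.
\end{itemize}
In case (a), if the leaders are not on a line, the limit on each network is independent of the initial data and of the delays.
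\end{Theorem}
\begin{proof}
The assumption of Lemma \ref{lower} holds for small $R$, so $\lambda_*>0$. If $\lambda<\lambda_*$, some invariant body encloses $\lambda'\Delta\supset\lambda\Delta$ for some $\lambda'>\lambda$, and Theorem \ref{conv} applies. Let $\lambda>\lambda_*$. An invariant body enclosing $\lambda\Omega$ would enclose $\lambda'\Delta$ for all $\lambda'<\lambda$, against \eqref{crit}. So \textbf{(U)} holds for the dilated configuration, and Theorem \ref{univ} applies.
\end{proof}

\subsection{A HK-model with two leaders}
\begin{Theorem}\label{two}
Suppose that the leaders lie on a line and are not all equal. Then $\lambda_*=+\infty$ if and only if $r\psi(r)$ is nondecreasing. Otherwise the configuration is universal as soon as $d_\Delta>2\inf\{r:\ F'(r)<0\}$.
\end{Theorem}
\begin{proof}
Here $k=1$ and $A(z)=F'(|z|)$. If $F'\ge0$, every rectangle $[-R,R]\times[-1,1]$ is an invariant body. Otherwise we apply Lemma \ref{upper}, with $R_{\rm in}=d_\Delta/2$, and Theorem \ref{main}.
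\end{proof}

\subsection{A HK-model with three or more leaders}
\begin{Theorem}\label{three}
Suppose that the leaders do not lie on a line. Then $\lambda_*=+\infty$ if and only if $\psi$ is constant.
\end{Theorem}
\begin{proof}
If $\psi$ is constant, Lemma \ref{lower} applies with every $R$. Otherwise the continuous function $\kappa$ satisfies $\kappa(0)=1$ and is not constant. So it takes a positive value different from $1$, and \eqref{upperest} gives $\lambda_*<\infty$.
\end{proof}

\section{Examples}\label{secex}
Let first $\psi(r)=e^{-r}$. Lemma \ref{lower} holds with $R=1$, and $\kappa(r)=1-r$ is negative for $r>1$. Therefore
$$\frac1{R_{\rm out}}\le\lambda_*\le\frac1{R_{\rm in}} .$$
For two leaders these bounds coincide. If $|y_1-y_2|<2$, all opinions converge on every network and with all delays. If $|y_1-y_2|>2$, the configuration is universal.

Next, let $\psi(r)=(1+r^2)^{-1/2}$. Here $f$ is the gradient of the strictly convex function $\sqrt{1+|z|^2}$, and the attraction $r\psi(r)$ increases with the distance. By Theorem \ref{two}, two leaders always form a convergent configuration. Now place three leaders at the vertices of an equilateral triangle of side $s$, so that $R_{\rm out}=2R_{\rm in}=s/\sqrt3$. Since $|\psi'|/\psi\le1/2$, Lemma \ref{lower} gives convergence for $s<2\sqrt3$. Since $\kappa(\sqrt8)=1/9$, estimate \eqref{upperest} gives universality for $s>10\sqrt6$. By Theorem \ref{main}, the transition takes place at a single value of $s$ between these two numbers.

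\end{document}
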